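\documentclass[11pt,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\mse}{\operatorname{mse}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bG}{\mathbf{G}}\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bb}{\mathbf{b}}\newcommand{\bc}{\mathbf{c}}\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}\newcommand{\br}{\mathbf{r}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
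\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\sx}{\sigma_{\mathbf{x}}}
\newcommand{\mbar}{\overline{m}}

\begin{document}

\title{On the Number of Measurements Needed to Benefit from Sensing Matrix Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the sensing matrix is corrupted by unknown Gaussian noise, the total noise level carries information about the signal. For this reason the constrained Cram\'er-Rao bound (CCRB) of Tang, Chen and Gu can fall below the bound of the unperturbed problem, whatever the number $m$ of measurements. This paper determines when such an improvement can be realized. For estimators that are unbiased on a neighborhood of an $s$-sparse signal, an exact finite-sample threshold is derived for every sensing matrix and every quadratic loss. If the support columns are orthonormal, a perturbation can lower the mean square error if and only if $m>s(s+1)^2$, and it can lower the variance of some linear functional if and only if $m>4s$. The attainable gain is shown to be that of the CCRB with $m$ replaced by an explicit effective number of measurements, within a factor of two in finite dimensions and exactly in the high-dimensional limit. For linear functionals, the corrected bound is also the asymptotic local minimax risk, so the threshold $m/s=4$ holds for biased estimators as well.
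\end{abstract}

\section{Introduction}

In sparse recovery, a vector $\bx\in\mathbb{R}^n$ with at most $s$ nonzero entries is estimated from $m$ noisy linear measurements. The sensing matrix is often known only approximately, and the observation is then modeled as
\begin{equation}\label{model}
\by=(\bA+\mathbf{E})\bx+\mathbf{n},
\end{equation}
where $\bA\in\mathbb{R}^{m\times n}$ is known, while the perturbation $\mathbf{E}$ and the noise $\mathbf{n}$ are not. Most studies of \eqref{model} quantify the damage done by $\mathbf{E}$ \cite{Herman,Rosenbaum,Krzakala}.

A random perturbation is also informative, because the size of $\mathbf{E}\bx$ depends on $\|\bx\|$. Wiesel, Eldar and Yeredor \cite{Wiesel} derived the Cram\'er-Rao bound for Gaussian $\mathbf{E}$ without sparsity, and found the loss milder than one would expect. Tang, Chen and Gu \cite{Tang} derived the constrained Cram\'er-Rao bound (CCRB) for sparse $\bx$. It equals the mean square error (MSE) of the oracle least squares estimator minus a second term, which measures the information in the noise level. They analyzed this term and gave an example in which the noise level is used to improve on least squares. For weak signals and large perturbations, the second term exceeds the whole cost of the added noise. The CCRB then lies below the oracle bound of the \emph{unperturbed} problem \cite{BenHaim}, and this can happen for every $m$.

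It is therefore natural to ask when a perturbed matrix is really better than the clean one. A lower bound alone cannot decide this. One needs the smallest attainable variance, that is, the Barankin bound (BB) \cite{Barankin}. Jung et al.\ \cite{Jung} computed the BB for the unperturbed unit matrix. With perturbation, the Hammersley-Chapman-Robbins bound in \cite{Tang} is evaluated for the unit matrix, and its support part coincides with the CCRB. The case $n=1$, $\mathbf{n}=\mathbf{0}$ contains the classical problem of a normal mean with known coefficient of variation \cite{Gleser,Kagan}, in which the clean problem is noiseless and the question does not arise. To our knowledge, it has not been determined how much of the second term can be attained for a general sensing matrix.

This paper answers both questions. The attainable gain is governed by an effective number of measurements $m_*<m$ (Theorem \ref{thm:bound} and Corollary \ref{cor:gain}), and a perturbation can help exactly when $m$ exceeds an explicit threshold (Theorem \ref{thm:threshold}). Table \ref{tab:summary} lists the thresholds for orthonormal support columns.

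\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\caption{When a perturbation can help ($\varphi$ is the golden ratio)}\label{tab:summary}
\begin{tabular}{l|l|l|l}
\hline
Criterion & Estimators & Condition & Status\\
\hline
MSE at one signal & unbiased & $m>s(s+1)^2$ & exact\\
One linear functional & unbiased & $m>4s$ & exact\\
MSE on a sphere of signals & unbiased & $m>\varphi^5s^3$ & asymptotic\\
One functional, local minimax & all & $m>4s$ & asymptotic\\
\hline
\end{tabular}
\end{table}

The estimators come from the classical device of correcting by an unbiased estimator of zero \cite{Lehmann}, and one of the lower bounds is a second-order Bhattacharyya bound \cite{Bhattacharyya}. The exact threshold requires a further inequality, which is obtained from complex zeros of the mean function. It rests on a known holomorphic representation of the Gaussian family \cite{Eijndhoven,Berceanu}. It was suggested by the Fock space inequality of Newman and Shapiro \cite{Newman}, which bounds the norm of a multiple of a polynomial from below in terms of the leading part of the polynomial.

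Section \ref{sec:setting} states the problem. Section \ref{sec:bound} bounds the BB and compares it with the CCRB. Section \ref{sec:threshold} derives the thresholds. Section \ref{sec:num} evaluates the formulas, and Section \ref{sec:conclusion} concludes. The longer proofs are given in the Appendices.

\subsection*{Notation}

The unit matrix is $\mathbf{U}$, with its size as a subscript when needed. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. The columns of $\bA$ indexed by $S$ form $\bA_S$. The positive semidefinite order is written $\succeq$. The transpose $(\cdot)\T$ involves no conjugation, and $\mathbb{D}$ is the open unit disc in $\mathbb{C}$.

\section{Problem Setting}\label{sec:setting}

As in \cite{Tang}, the entries of $\mathbf{E}$ are i.i.d.\ $\mathcal{N}(0,\sigma_e^2)$ and independent of $\mathbf{n}\sim\mathcal{N}(\mathbf{0},\sigma_n^2\bU_m)$. Both variances are known, and $\sigma_n>0$ throughout. Thus
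\[
\by\sim\mathcal{N}(\bA\bx,\sx^2\bU_m),\qquad \sx^2=\sigma_n^2+\sigma_e^2\|\bx\|^2 .
\]
The parameter set $\mathcal{X}_s$ consists of the $s$-sparse vectors. We consider a signal $\bx$ whose support $S$ has size $s$, and assume only that $\bA_S$ has full column rank. The case $s=n$ is the model of \cite{Wiesel}.

All points of $\mathcal{X}_s$ near $\bx$ have support $S$. Vectors supported on $S$ are identified with elements of $\mathbb{R}^s$, and only the support part of an estimator is considered. Put
\[
\bG=(\bA_S\T\bA_S)^{-1},\qquad k=m-s,\qquad \bz=\bG\bA_S\T\by,\qquad R=\|\by-\bA_S\bz\|^2 .
\]
The oracle estimator $\bz\sim\mathcal{N}(\bx,\sx^2\bG)$ and the residual energy $R\sim\sx^2\chi^2_k$ are independent.

Let $\mathcal{V}_{\bx}$ be the class of estimators that have finite variance at $\bx$ and are unbiased on some neighborhood of $\bx$ in $\mathcal{X}_s$, however small. In this paper the BB is the infimum of the MSE at $\bx$ over $\mathcal{V}_{\bx}$. Lower bounds for this class apply in particular to estimators that are unbiased on all of $\mathcal{X}_s$. The estimators constructed below use $S$, as the oracle estimator does, and are unbiased on all of $\mathbb{R}^s$.

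For $\mu>0$ define
\begin{equation}\label{Cmu}
\bC(\mu)=\sx^2\left[\bG-\frac{2\mu\sigma_e^4\,\bG\bx\bx\T\bG}{\sx^2+2\mu\sigma_e^4\,\bx\T\bG\bx}\right].
\end{equation}
The CCRB of \cite[Theorem 1]{Tang}, in matrix form, is $\Cov(\hat\bx)\succeq\bC(m)$. It assumes only that the bias and its first derivatives vanish at $\bx$.

When $\sigma_e=0$, the smallest covariance in $\mathcal{V}_{\bx}$ is $\sigma_n^2\bG$, attained by $\bz$. Given a nonzero weight matrix $\bW\succeq\mathbf{0}$, we say that the perturbation level $\sigma_e>0$ \emph{helps at} $\bx$ if, at that level, some $\hat\bx\in\mathcal{V}_{\bx}$ satisfies
\begin{equation}\label{help}
\tr\big(\bW\Cov(\hat\bx)\big)<\sigma_n^2\tr(\bW\bG).
\end{equation}
The two sides refer to the same $\bA$, $\bx$ and $\sigma_n$. The choice $\bW=\bU$ gives the MSE, and $\bW=\bu\bu\T$ gives the variance of $\bu\T\hat\bx$.

\section{The Barankin Bound}\label{sec:bound}

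In this section $\sigma_e>0$. We first normalize the problem at $\bx$. Write a general parameter as $\bx+\sx\bG^{1/2}\bxi$. Let $\bg=\bG^{-1/2}(\bz-\bx)/\sx$, and let $\br\in\mathbb{R}^k$ be the coordinates of $\by/\sx$ in an orthonormal basis of the orthogonal complement of the range of $\bA_S$. The pair $(\bg,\br)$ is equivalent to $\by$, and
\begin{equation}\label{normalized}
(\bg,\br)\sim\mathcal{N}\big((\bxi,\mathbf{0}),(1+w)\bU_m\big),
\end{equation}
where $w=q(\bxi)$ and
\[
q(\bxi)=\bb\T\bxi+\bxi\T\bM\bxi,\qquad \bb=\frac{2\sigma_e^2}{\sx}\bG^{1/2}\bx,\qquad \bM=\sigma_e^2\bG .
\]
It is useful to let $w$ vary freely in \eqref{normalized}. The corresponding expectation is $E_{\bxi,w}$, and $E=E_{\mathbf{0},0}$. The \emph{mean function} of a real statistic $Z$ is $F(\bxi,w)=E_{\bxi,w}[Z]$.

Let $\bP=\bU_s-\bb\bb\T/\|\bb\|^2$. The \emph{effective number of measurements} $m_*$, for $k\geq1$, and a companion quantity $\mbar$ are defined by
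\begin{align}
\frac1{m_*}&=\sigma_e^4\tr(\bG^2)+\frac{(1+\sigma_e^2\tr\bG)^2}{m-s},\label{mstar}\\
\frac1{\mbar}&=\sigma_e^4\tr\big((\bP\bG\bP)^2\big)+\frac{\big(1+\sigma_e^2\tr(\bP\bG\bP)\big)^2}{m-s+1}.\label{mbar}
\end{align}
Note that $m_*$ does not depend on the signal. It arises from the statistic
\begin{equation}\label{Tstat}
T=(1+\tr\bM)\left(\frac{\|\br\|^2}{k}-1\right)-\big(\bg\T\bM\bg-\tr\bM\big),
\end{equation}
which has mean function $w-\bxi\T\bM\bxi$ and satisfies $E[T^2]=2/m_*$.

\begin{lem}\label{lem:holo}
Let $E[Z^2]<\infty$, and let $Z_d$ be the component of degree $d$ in the Hermite expansion of $Z$. The mean function extends holomorphically to $\mathbb{C}^s\times\mathbb{D}$, where $F=\sum_{d\geq0}F_d$. Here $F_d$ is the mean function of $Z_d$, a polynomial with $F_d(\zeta\bxi,\zeta^2w)=\zeta^dF_d(\bxi,w)$.

If $k\geq2$, there is a probability measure $\nu$ on $\mathbb{C}^s\times\overline{\mathbb{D}}$, not depending on $Z$, under which $\bb\T\bxi\neq0$ almost surely and
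\begin{equation}\label{isometry}
\sum_{d\geq0}\int|F_d|^2\,\ud\nu\leq E[Z^2],\qquad \int|w-\bxi\T\bM\bxi|^2\,\ud\nu=\frac{2}{m_*}.
\end{equation}
\end{lem}
\begin{proof}
See Appendix \ref{app:holo}.
\end{proof}

An estimator in $\mathcal{V}_{\bx}$ differs from $\bz$ by an unbiased estimator of zero. The next lemma shows that such a correction must have a large variance if it is correlated with $\bz$. Part (ii) is the step that makes the thresholds exact.

\begin{lem}\label{lem:zero}
Suppose that $E[Z^2]<\infty$ and $F(\bxi,q(\bxi))=0$ for all real $\bxi$ near $\mathbf{0}$. Let $a=\partial_wF(\mathbf{0},0)$. Then $E[\bg Z]=-a\bb$, and
\begin{enumerate}
\item[(i)] $E[Z^2]\geq a^2\big(\|\bb\|^2+2/\mbar\big)$;
\item[(ii)] $E[Z^2]\geq 2a^2/m_*$ if $k\geq2$;
\item[(iii)] $Z=0$ almost everywhere if $k=0$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix \ref{app:zero}.
\end{proof}

The correction that we use compares two estimates of the noise level:
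\begin{equation}\label{Qstat}
Q(\by)=(1+\sigma_e^2\tr\bG)\frac{R}{k}-\sigma_n^2-\sigma_e^2\|\bz\|^2=\sx^2\,(T-\bb\T\bg).
\end{equation}
Its mean function is $\sx^2(w-q(\bxi))$, so it has mean zero at every parameter in $\mathbb{R}^s$.

\begin{thm}\label{thm:bound}
The following statements hold for every $\bA_S$ of full column rank.
\begin{enumerate}
\item[(a)] If $k\geq1$, the estimator
\begin{equation}\label{estimator}
\hat\bx=\bz+Q(\by)\,\frac{m_*\sigma_e^2\,\bG\bx}{\sx^2+2m_*\sigma_e^4\,\bx\T\bG\bx},
\end{equation}
in which $\bx$ is held fixed, is unbiased on $\mathbb{R}^s$ and has covariance $\bC(m_*)$ at $\bx$.
\item[(b)] Every $\hat\bx\in\mathcal{V}_{\bx}$ satisfies $\Cov(\hat\bx)\succeq\bC(\mbar)$.
\item[(c)] If $k\geq2$, every $\hat\bx\in\mathcal{V}_{\bx}$ satisfies
\begin{equation}\label{mainbound}
\Cov(\hat\bx)\succeq\sx^2\bG-2m_*\sigma_e^4\,\bG\bx\bx\T\bG .
\end{equation}
\item[(d)] If $k=0$, the oracle estimator is the only member of $\mathcal{V}_{\bx}$, up to null sets.
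\end{enumerate}
\end{thm}

\begin{proof}
Put $\hat\bxi=\bG^{-1/2}(\hat\bx-\bx)/\sx$. In these coordinates $\bC(\mu)$ becomes
\begin{equation}\label{Cnorm}
\bU-\frac{\bb\bb\T}{\|\bb\|^2+2/\mu},
\end{equation}
and the right side of \eqref{mainbound} becomes $\bU-m_*\bb\bb\T/2$.

The estimator \eqref{estimator} is $\hat\bxi=\bg+\bb\,(T-\bb\T\bg)/(\|\bb\|^2+2/m_*)$. Since $E[\bg T]=\mathbf{0}$ and $E[T^2]=2/m_*$, its covariance is \eqref{Cnorm} with $\mu=m_*$. This proves (a).

For $\hat\bx\in\mathcal{V}_{\bx}$ and $\bv\in\mathbb{R}^s$, Lemma \ref{lem:zero} applies to $Z=\bv\T(\hat\bxi-\bg)$. If $E[Z^2]\geq a^2V$ with $V>0$, then
\[
E[(\bv\T\hat\bxi)^2]=\|\bv\|^2-2a\,\bv\T\bb+E[Z^2]\geq\|\bv\|^2-\frac{(\bv\T\bb)^2}{V}.
\]
Parts (i) and (ii) of the lemma give (b) and (c), and part (iii) gives (d).
\end{proof}

Since $\mbar\leq m-s+1$, part (b) is strictly stronger than the CCRB whenever $s\geq2$. By part (d), none of the second term of the CCRB can be attained when $\bA_S$ is square.

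\begin{rem}
The proof of (b) uses only the derivatives of the bias up to order two. If $\bx\neq\mathbf{0}$ has at most $s-2$ nonzero entries, then $\mathcal{X}_s$ contains every plane through $\bx$ parallel to two coordinate axes, so unbiasedness on $\mathcal{X}_s$ makes all these derivatives vanish in $\mathbb{R}^n$. For $\bA$ of full column rank, (a) and (b) therefore hold at such points with $\bA_S$ replaced by $\bA$ and $s$ by $n$. The estimator \eqref{estimator} is then unbiased on all of $\mathcal{X}_s$.
\end{rem}

\subsection{Gap between the CCRB and the Barankin Bound}

Let $d(\mu)=\sx^2\tr\bG-\tr\bC(\mu)$. The second term of the CCRB, studied in \cite{Tang}, is $d_{\mathrm{CCRB}}=d(m)$. Its attainable counterpart is
\[
d_{\mathrm{BB}}=\sx^2\tr\bG-\inf_{\hat\bx\in\mathcal{V}_{\bx}}\mse(\hat\bx).
\]

\begin{corol}\label{cor:gain}
If $k\geq2$, then $d(m_*)\leq d_{\mathrm{BB}}\leq2\,d(m_*)$. If $k\to\infty$ and $\tr(\bG^2)/\|\bG\|^2\to\infty$, then $d_{\mathrm{BB}}/d(m_*)\to1$, uniformly in $\bx$, $\sigma_e$ and $\sigma_n$.
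\end{corol}

\begin{proof}
By Theorem \ref{thm:bound} and \eqref{Cnorm},
\[
1\leq\frac{d_{\mathrm{BB}}}{d(m_*)}\leq\frac{\|\bb\|^2+2/m_*}{\max\{\|\bb\|^2+2/\mbar,\ 2/m_*\}}\leq2 .
\]
In particular $m_*\leq\mbar$, and the ratio is at most $\mbar/m_*$. Since $\bU-\bP$ has rank one,
\[
\tr(\bP\bG\bP)\geq\tr\bG-\|\bG\|,\qquad \tr\big((\bP\bG\bP)^2\big)\geq\tr(\bG^2)-2\|\bG\|^2 .
\]
Also $\tr\bG/\|\bG\|\geq\tr(\bG^2)/\|\bG\|^2$. Comparing \eqref{mstar} and \eqref{mbar} term by term gives $\mbar/m_*\to1$.
\end{proof}

The limiting conditions hold when $s\to\infty$, $m\geq2s$ and the condition number of $\bA_S$ is bounded, as in the asymptotic analysis of \cite{Tang}.

For a direct comparison, take orthonormal support columns and let $s\to\infty$ with $s/m\to\delta\in(0,1)$. Keep fixed the levels $c_e=m\sigma_e^2$ and $c_n=m\sigma_n^2/\|\bx\|^2$ used in \cite{Tang}, and let $\gamma$ denote a gain divided by the oracle MSE $s\sx^2$. By \eqref{mstar}, $m/m_*\to1+\delta(1+c_e)^2/(1-\delta)$. Hence
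\begin{equation}\label{gamma}
s\gamma_{\mathrm{CCRB}}=\frac{2c_e}{2c_e+1+c_n/c_e},\qquad
s\gamma_{\mathrm{BB}}\to\frac{2c_e}{2c_e+\left(1+\frac{c_n}{c_e}\right)\left(1+\frac{\delta(1+c_e)^2}{1-\delta}\right)} .
\end{equation}
As $c_e\to\infty$, the first expression increases to $1$, whereas the second tends to $0$. The supremum of the second is $1-\sqrt\delta$, approached at $c_e=\delta^{-1/2}$ as $c_n\to0$.

The gap has a simple cause. The noise level measures $\|\bx\|^2$, and to turn this into information about one direction, the energy in the other $s-1$ directions must be estimated and subtracted. The error of that step is of second order, so the Fisher information does not register it. This is an effect of the Neyman-Scott type \cite{Neyman}.

\section{The Threshold on the Number of Measurements}\label{sec:threshold}

For weak signals, the bound \eqref{mainbound} and the covariance $\bC(m_*)$ differ by $O(\|\bx\|^4)$. Moreover, \eqref{mainbound} holds at every signal strength. These two facts give the main result. Define
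\[
\lambda=\frac{\bx\T\bG\bW\bG\bx}{\|\bx\|^2\tr(\bW\bG)},\qquad m_{\mathrm t}=\left\|\bU_s+\frac{\bG}{\lambda}\right\|_{\mathrm F}^2,
\]
with $m_{\mathrm t}=\infty$ if $\lambda=0$. Both quantities depend on $\bx$ only through its direction.

\begin{thm}\label{thm:threshold}
If $m\leq m_{\mathrm t}$, no perturbation level helps at any nonzero multiple of $\bx$. If $m>m_{\mathrm t}$, some perturbation level helps at all sufficiently small nonzero multiples of $\bx$.

In particular, suppose that $\bA_S$ has orthonormal columns. A perturbation can lower the MSE at some signal if and only if
\[
m>s(s+1)^2,
\]
and it can lower the variance of some linear functional at some signal if and only if $m>4s$.
\end{thm}

\begin{proof}
First let $k\geq2$, and put $\theta=2\lambda m_*\sigma_e^2$. By \eqref{mainbound}, every $\hat\bx\in\mathcal{V}_{\bx}$ satisfies
\[
\frac{\tr(\bW\Cov(\hat\bx))}{\tr(\bW\bG)}\geq\sigma_n^2+\sigma_e^2\|\bx\|^2(1-\theta).
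\]
For the estimator \eqref{estimator}, the left side equals
\[
\sigma_n^2+\sigma_e^2\|\bx\|^2\left(1-\frac{\theta}{1+2m_*\sigma_e^4\,\bx\T\bG\bx/\sx^2}\right).
\]
Thus $\sigma_e$ helps at no multiple of $\bx$ if $\theta\leq1$, and at all small multiples if $\theta>1$.

Write $t_1=\tr\bG$, $t_2=\tr(\bG^2)$ and $\varepsilon=\sigma_e^2$. By \eqref{mstar}, the inequality $\theta>1$ reads
\begin{equation}\label{quadratic}
(t_1^2+kt_2)\,\varepsilon^2-2(\lambda k-t_1)\,\varepsilon+1<0 .
\end{equation}
It has a positive solution if and only if $\lambda k-t_1>(t_1^2+kt_2)^{1/2}$. This is equivalent to $k>2t_1/\lambda+t_2/\lambda^2$, that is, to $m>m_{\mathrm t}$.

Now let $k\leq1$. Since $\bx\T\bG\bW\bG\bx\leq\tr(\bW\bG)\,\bx\T\bG\bx$, we have $\lambda\leq\|\bG\|$ and hence $m_{\mathrm t}\geq s+3$. Append zero rows to $\bA$, with new independent rows of $\mathbf{E}$ and entries of $\mathbf{n}$, until there are $s+2$ measurements. This leaves $\bG$ unchanged, and an estimator may ignore the new measurements. No perturbation helps in the enlarged problem, so none helps in the original one.

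Finally let $\bG=\bU_s$. For $\bW=\bU_s$ one has $\lambda=1/s$ and $m_{\mathrm t}=s(s+1)^2$. For $\bW=\bu\bu\T$ one has $\lambda\leq1$, with equality when $\bu$ is parallel to $\bx$, so the smallest threshold is $4s$.
\end{proof}

With $m$ in place of $m_*$, the condition $\theta>1$ would hold for every large $\sigma_e$ as soon as $\lambda>0$. The CCRB therefore shows no threshold in $m$. By \eqref{quadratic}, the helpful levels actually form a bounded interval, which is empty for $m\leq m_{\mathrm t}$.

\begin{rem}
For the MSE, if $\bG$ has condition number $K$, the eigenvalues of $\bG/\lambda$ lie in $[s/K^2,K^2s]$. The threshold is thus of order $s^3$ for every well-conditioned matrix. If $\bx$ is a leading eigenvector of $\bG$, these eigenvalues are at most $s$. By continuity in $\bx$, the condition $m>s(s+1)^2$ is sufficient, at some signal, for every sensing matrix.
\end{rem}

\subsection{Signals of Unknown Direction}

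Like any locally optimal estimator, \eqref{estimator} is tuned to a point. One may ask for a single estimator that beats the clean oracle on a whole sphere of signals. Asymptotically this costs only a constant factor in $m$. Let $\varphi=(1+\sqrt5)/2$, so that $\varphi^5\approx11.09$.

\begin{thm}\label{thm:sphere}
Let $\bA_S$ have orthonormal columns. If
\[
m-s\geq\varphi^5(s+1)^2(s+2),
\]
there exist $\sigma_e>0$, $\rho>0$ and an estimator unbiased on $\mathbb{R}^s$ such that
\begin{equation}\label{spherehelp}
\sup_{\|\bx\|=\rho}\mse(\hat\bx)<s\sigma_n^2 .
\end{equation}
If $m-s+1\leq\varphi^5s^2(s-1)$, no such $\sigma_e$, $\rho$ and estimator exist.
\end{thm}
\begin{proof}
See Appendix \ref{app:sphere}.
\end{proof}

\subsection{Biased Estimators}

Bounds for biased estimators are raised as an open direction in \cite{Tang}. For a linear functional, $\bC(m_*)$ is the sharp bound without any condition on the bias. The estimator is only required to work on a ball of suitable radius around $\bx$.

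\begin{thm}\label{thm:minimax}
Consider a sequence of problems with $m\to\infty$. Suppose that, for a fixed $K$, the eigenvalues of $\bG$ lie in $[1/K,K]$, $0\leq m\sigma_e^2\leq K$ and $k\geq m/K$. Let $\rho_m/m^{1/4}\to\infty$ and $\rho_m/m^{1/2}\to0$. Then, for arbitrary sequences of $\bx$ and $\bu\neq\mathbf{0}$ in $\mathbb{R}^s$,
\begin{equation}\label{minimax}
\inf_{\hat f}\ \sup_{\bx'\in\mathbb{R}^s:\ \|\bx'-\bx\|\leq\rho_m\sx}E_{\by;\bx'}\big[(\hat f(\by)-\bu\T\bx')^2\big]=(1+o(1))\,\bu\T\bC(m_*)\bu ,
\end{equation}
where the infimum is over all estimators.
\end{thm}
\begin{proof}
See Appendix \ref{app:minimax}.
\end{proof}

When $s$ is proportional to $m$, the ball in \eqref{minimax} is much smaller than the typical error of $\bz$, which has order $\sx\sqrt s$.

\begin{corol}\label{cor:minimax}
In Theorem \ref{thm:minimax}, let $\bG=\bU_s$ and $s/m\to\delta\in(0,1)$. Divide the risk \eqref{minimax} by its value for $\sigma_e=0$. Over all choices of $\bx$, $\bu$ and bounded $m\sigma_e^2$, the smallest possible limit of this ratio is
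\[
4\sqrt\delta\,(1-\sqrt\delta)\quad\text{if }\delta<\tfrac14,\qquad\qquad 1\quad\text{if }\delta\geq\tfrac14 .
\]
\end{corol}

\begin{proof}
Put $\eta=\sigma_e^2\|\bx\|^2/\sx^2\in[0,1)$ and $\theta=2m_*\sigma_e^2$. By \eqref{Cmu},
\[
\frac{\bu\T\bC(m_*)\bu}{\sigma_n^2\|\bu\|^2}\geq\frac1{(1-\eta)(1+\theta\eta)},
\]
with equality for $\bu$ parallel to $\bx$. If $\theta\leq1$, the minimum over $\eta$ is $1$. If $\theta>1$, it is $4\theta/(1+\theta)^2$, attained at $\eta=(\theta-1)/(2\theta)$, and this value decreases in $\theta$. Finally,
\[
\theta=\frac{2(m-s)\sigma_e^2}{1+2s\sigma_e^2+ms\sigma_e^4}
\]
has maximum $\sqrt{m/s}-1$, attained at $\sigma_e^2=(ms)^{-1/2}$.
\end{proof}

\section{Numerical Results}\label{sec:num}

The values in this section are evaluations of the closed forms above for orthonormal support columns. No simulation is involved.

Table \ref{tab:gamma} evaluates \eqref{gamma} at $m=10s$, the ratio used in the CCRB experiments of \cite{Tang}. The two gains are close for small perturbations. The attainable gain peaks at $c_e=5$ dB, and at $20$ dB the CCRB overstates it more than sixfold.

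\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\caption{Relative gain over the oracle estimator for $m=10s$, $s\to\infty$, $c_n\to0$}\label{tab:gamma}
\begin{tabular}{c|cccccc}
\hline
$c_e$ (dB) & $-10$ & $0$ & $5$ & $10$ & $20$ & $30$\\
\hline
$s\gamma_{\mathrm{CCRB}}$ & $0.167$ & $0.667$ & $0.863$ & $0.952$ & $0.995$ & $1.000$\\
$s\gamma_{\mathrm{BB}}$ & $0.150$ & $0.581$ & $0.684$ & $0.581$ & $0.150$ & $0.018$\\
\hline
\end{tabular}
\end{table}

For $s=1,2,3,10$, the smallest $m$ at which a perturbation can lower the MSE is $5$, $19$, $49$ and $1211$ respectively. For $s=1$ and $m=5$, inequality \eqref{quadratic} shows that the helpful levels are exactly $1/5<\sigma_e^2<1$. For a linear functional the benefit can be large: the ratio in Corollary \ref{cor:minimax} is $0.865$ at $m=10s$ and $0.36$ at $m=100s$.

\section{Conclusion}\label{sec:conclusion}

An unknown Gaussian perturbation of the sensing matrix can make estimation more accurate than it is with the clean matrix. For estimators unbiased near the signal, this is possible exactly when $m>\|\bU_s+\bG/\lambda\|_{\mathrm F}^2$. The CCRB misses the threshold because it credits the noise level with $m$ measurements, while the effective number is $m_*$.

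Two questions remain. First, at maximal support with $s<n$, the estimators given here use the support. The lower bounds cover estimators unbiased on all of $\mathcal{X}_s$, but their additional error outside the support has not been analyzed. Second, Theorem \ref{thm:minimax} concerns linear functionals. For the total MSE of biased estimators, shrinkage has to be taken into account, and the corresponding comparison is open.

\appendix

\section{Proof of Lemma \ref{lem:holo}}\label{app:holo}

The density of \eqref{normalized} extends holomorphically to $(\bxi,w)\in\mathbb{C}^s\times\mathbb{D}$. On this set $\operatorname{Re}(1+w)^{-1}>1/2$. Hence the ratio of this density to the standard Gaussian density is square integrable under $E$, with locally bounded norm. It follows that convergence of statistics in $L^2$ implies locally uniform convergence of their mean functions. In particular $F=\sum_dF_d$ locally uniformly.

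The Hermite polynomials $H_\alpha(\bg)$ have generating function $\exp(\bc\T\bg-\|\bc\|^2/2)$. Their mean functions $h_\alpha$ therefore satisfy
\begin{equation}\label{heatpoly}
\sum_\alpha h_\alpha(\bxi,w)\frac{\bc^\alpha}{\alpha!}=\exp\left(\bc\T\bxi+\frac w2\|\bc\|^2\right),\qquad\bc\in\mathbb{R}^s .
\end{equation}
The same holds for $\br$, with zero in place of $\bxi$. So $F_d$ is a polynomial with the stated homogeneity, and $F$ is holomorphic.

Now let $\kappa=k/2\geq1$. Averaging $Z$ over orthogonal transformations of $\br$ leaves $F$ unchanged and does not increase $E[Z^2]$. We may thus assume that $Z$ is a function of $\bg$ and $\|\br\|^2$. Such functions have the orthogonal basis $H_\alpha(\bg)\,\ell_j$, where
\[
\ell_j=\frac{(-1)^jj!}{(\kappa)_j}L_j^{(\kappa-1)}\big(\|\br\|^2/2\big),\qquad E\big[H_\alpha^2\ell_j^2\big]=\frac{\alpha!\,j!}{(\kappa)_j}.
\]
Here $L_j^{(\kappa-1)}$ is the Laguerre polynomial and $(\kappa)_j$ the rising factorial. The Laguerre generating function $(1-v)^{-\kappa}\exp\big(-v\|\br\|^2/(2(1-v))\big)$ has mean $(1+wv)^{-\kappa}$. Hence $\ell_j$ has mean $w^j$, and $H_\alpha\ell_j$ has mean $h_\alpha w^j$.

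Define $\nu$ as follows. Let $w=|w|\mathrm{e}^{\mathrm{i}\phi}$, with $\phi$ uniform and independent of $|w|$. Take $|w|^2\sim\mathrm{Beta}(1,\kappa-1)$ if $\kappa>1$, and $|w|=1$ if $\kappa=1$. In both cases
\begin{equation}\label{wmoments}
\int w^j\bar w^{j'}\,\ud\nu=\delta_{jj'}\,\frac{j!}{(\kappa)_j}.
\end{equation}
With standard real Gaussian vectors $\mathbf{n}_1,\mathbf{n}_2$, independent of each other and of $w$, set
\[
\bxi=\mathrm{e}^{\mathrm{i}\phi/2}\left(\sqrt{\frac{1-|w|}2}\,\mathbf{n}_1+\mathrm{i}\sqrt{\frac{1+|w|}2}\,\mathbf{n}_2\right).
\]
Since $\bb\neq\mathbf{0}$, one has $\bb\T\bxi\neq0$ almost surely.

Given $w$, the coordinates of $\bxi$ are independent centered complex Gaussians, $|\xi_i|^2$ has mean $1$, and $\xi_i^2$ has mean $-w$. Multiply \eqref{heatpoly} at $\bc$ by its complex conjugate at $\bc'$. The conditional mean of the product is $\exp(\bc\T\bc')$. So, given $w$, the $h_\alpha$ are orthogonal with squared norms $\alpha!$. By \eqref{wmoments}, the functions $h_\alpha w^j$ are orthogonal in $L^2(\nu)$ with squared norms $\alpha!\,j!/(\kappa)_j$.

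Thus the map $H_\alpha\ell_j\mapsto h_\alpha w^j$ is an isometry, and $F_d$ collects the terms with $|\alpha|+2j=d$. This gives the inequality in \eqref{isometry}. Applying the isometry to the statistic $T$ in \eqref{Tstat} gives the equality. \qed

\section{Proof of Lemma \ref{lem:zero}}\label{app:zero}

The terms of order zero and one in $F(\bxi,q(\bxi))=0$ give
\begin{equation}\label{F01}
F_0=0,\qquad F_1=-a\,\bb\T\bxi .
\end{equation}
Since $F_1=E[\bg Z]\T\bxi$, it follows that $E[\bg Z]=-a\bb$ and $E[Z_1^2]\geq a^2\|\bb\|^2$.

\emph{Part (i).} The component $Z_2$ is a centered quadratic form in $(\bg,\br)$ with a symmetric $m\times m$ matrix $\bB$. Let $\bB_0$ be the block of $\bB$ belonging to $\bg$. Then
\[
E[Z_2^2]=2\tr(\bB^2),\qquad F_2=\bxi\T\bB_0\bxi+w\tr\bB ,
\]
and so $\tr\bB=a$. For real $\bxi$ orthogonal to $\bb$, one has $q(\bxi)=\bxi\T\bM\bxi$ and
\[
0=F(\bxi,q(\bxi))=\bxi\T(\bB_0+a\bM)\bxi+O(\|\bxi\|^3).
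\]
Hence $\bP\bB_0\bP=-a\bP\bM\bP$. The orthogonal complement in $\mathbb{R}^m$ of the range of $\bP$ has dimension $k+1$, and the compression of $\bB$ to it has trace $a(1+\tr(\bP\bM\bP))$. By the Cauchy-Schwarz inequality,
\[
\tr(\bB^2)\geq a^2\tr\big((\bP\bM\bP)^2\big)+\frac{a^2(1+\tr(\bP\bM\bP))^2}{k+1}=\frac{a^2}{\mbar}.
\]
Since $E[Z^2]\geq E[Z_1^2]+E[Z_2^2]$, part (i) follows.

\emph{Analytic continuation.} Put $\bxi_0=-\bG^{-1/2}\bx/\sx$ and $\eta=\sigma_e^2\|\bx\|^2/\sx^2$. Then $0<\eta<1$ because $\sigma_n>0$, and
\[
q(\bxi)=(\bxi-\bxi_0)\T\bM(\bxi-\bxi_0)-\eta .
\]
For $0\leq t\leq1$ this gives $q(\bxi_0+t(\bxi-\bxi_0))=t^2q(\bxi)-(1-t^2)\eta$. The open set
\[
\Omega=\{\bxi\in\mathbb{C}^s:|q(\bxi)|<1\}
\]
is therefore star-shaped about $\bxi_0$, and in particular connected. The function $F(\bxi,q(\bxi))$ is holomorphic on $\Omega$ and vanishes on a real neighborhood of $\mathbf{0}$. Consequently
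\begin{equation}\label{vanish}
F(\bxi,q(\bxi))=0\qquad\text{for all }\bxi\in\Omega .
\end{equation}

\emph{Part (ii).} Fix $(\bxi,w)\in\mathbb{C}^s\times\overline{\mathbb{D}}$ with $p_1:=\bb\T\bxi\neq0$, and put $p_2=w-\bxi\T\bM\bxi$. We claim that, at this point,
\begin{equation}\label{pointwise}
\sum_{d\geq1}|F_d|^2\geq a^2|p_2|^2 .
\end{equation}
If $|p_1|\geq|p_2|$, the term $d=1$ suffices by \eqref{F01}. Otherwise $\zeta=p_1/p_2$ satisfies $0<|\zeta|<1$, and
\[
\zeta^2w-q(\zeta\bxi)=\zeta(\zeta p_2-p_1)=0 .
\]
As $|\zeta^2w|<1$, the point $\zeta\bxi$ belongs to $\Omega$. By \eqref{vanish} and Lemma \ref{lem:holo},
\[
0=F(\zeta\bxi,\zeta^2w)=\sum_{d\geq1}\zeta^dF_d(\bxi,w).
\]
Solving for $F_1$ and applying the Cauchy-Schwarz inequality yields
\[
|F_1|^2\leq\frac{|\zeta|^2}{1-|\zeta|^2}\sum_{d\geq2}|F_d|^2 .
\]
Thus $\sum_{d\geq1}|F_d|^2\geq|F_1|^2/|\zeta|^2=a^2|p_2|^2$, which is \eqref{pointwise}. Integrating \eqref{pointwise} against $\nu$ and using \eqref{isometry} proves (ii).

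\emph{Part (iii).} When $k=0$, $F$ solves the heat equation $\partial_wF=\frac12\Delta_{\bxi}F$. Expand $F$ about $(\bxi_0,-\eta)$ in the variables $\bxi'=\bxi-\bxi_0$ and $w'=w+\eta$. Group the terms by degree, counting $w'$ twice. Both the heat equation and the surface $w'=(\bxi')\T\bM\bxi'$ are homogeneous for this grading. Each group is therefore a polynomial solution of the heat equation, and by \eqref{vanish} it vanishes on that surface.

Since $\bM$ is positive definite, the region $(\bxi')\T\bM\bxi'\leq w'\leq1$ is bounded, and its parabolic boundary lies in the surface. By the maximum principle each group vanishes in the region, and hence identically. So $F\equiv0$. Because $h_\alpha(\bxi,0)=\bxi^\alpha$, all Hermite coefficients of $Z$ are zero. \qed

\section{Proof of Theorem \ref{thm:sphere}}\label{app:sphere}

Rescale the data so that $\sx=1$ on the sphere, and let $\beta$ be its squared radius after rescaling. Put $\varepsilon=\sigma_e^2$. The possible pairs are all $\varepsilon,\beta>0$ with $\varepsilon\beta<1$, and the right side of \eqref{spherehelp} becomes $s(1-\varepsilon\beta)$. Define
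\[
N(p,j)=(\beta+p)\left[\varepsilon^2(4\beta+2p)+\frac{2(1+p\varepsilon)^2}{j}\right].
\]

\emph{Existence.} Let $p=s+2$ and $\hat\bx=(1+c\,Q')\bz$, where $c$ is a constant and
\[
Q'=(1+p\varepsilon)\frac Rk-\sigma_n^2-\varepsilon\|\bz\|^2=(1+p\varepsilon)\left(\frac Rk-1\right)-\varepsilon\big(\|\bz\|^2-\beta-p\big).
\]
For a parameter $\bx'$ and a free noise variance $t$, the mean of $\bz\|\bz\|^2$ is $\bx'(\|\bx'\|^2+pt)$. The mean of $Q'\bz$ is then $\bx'(t-\sigma_{\bx'}^2)$, so $\hat\bx$ is unbiased on $\mathbb{R}^s$. Taking the divergence in $\bx'$ at $t=1$ gives $E[(\bz-\bx)\T Q'\bz]=-2\varepsilon\beta$ on the sphere.

The first three cumulants of $\|\bz\|^2$ are $s+\beta$, $2(s+2\beta)$ and $8(s+3\beta)$. It follows that
\[
E\|Q'\bz\|^2=(\beta+s)\frac{2(1+p\varepsilon)^2}{k}+\varepsilon^2(4\beta^2+6p\beta+2sp)\leq N(p,k).
\]
With $c=2\varepsilon\beta/N(p,k)$, the MSE is at most $s-4\varepsilon^2\beta^2/N(p,k)$ on the whole sphere. It remains to arrange that $4\varepsilon\beta>sN(p,k)$.

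Take $\beta=\varphi p$ and $\varepsilon=(\varphi^3pk)^{-1/2}$. Since $\varphi+1=\varphi^2$ and $2\varphi+1=\varphi^3$, one has $N(p,k)<4\varphi^2p(1+p\varepsilon)^2/k$. The required inequality therefore holds if
\[
k\geq\varphi^5p\,s^2(1+p\varepsilon)^4 .
\]
The hypothesis $k\geq\varphi^5p(s+1)^2$ gives $p\varepsilon\leq\varphi^{-4}/(s+1)$. Hence $s(1+p\varepsilon)^2\leq s+3sp\varepsilon<s+1$, as needed, and also $\varepsilon\beta<1$.

\emph{Nonexistence.} The condition is vacuous for $s=1$, so let $s\geq2$. Suppose that an unbiased $\hat\bx(\bz,\br)$ satisfies \eqref{spherehelp}. Average $\mathbf{O}\T\hat\bx(\mathbf{O}\bz,\br)$ over the orthogonal $s\times s$ matrices $\mathbf{O}$. The result satisfies \eqref{spherehelp} by convexity. It is unbiased near the sphere by Fubini's theorem, which applies because the likelihood ratios of nearby parameters are square integrable. Being equivariant, it has the form $\bz+\psi(\|\bz\|^2,\br)\,\bz$.

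Let $\bx=(\sqrt\beta,0,\ldots,0)\T$ and $Z^{(i)}=z_i\psi$. Lemma \ref{lem:zero} applies at this point, since its proof requires only $\bx\neq\mathbf{0}$. For a parameter $\bx'$ and noise variance $t$, let $\tilde\bz\sim\mathcal{N}((\bx',0,0),t\bU_{s+2})$ be independent of $\br$, and put $\tilde Z=\psi(\|\tilde\bz\|^2,\br)$. We use two standard identities for noncentral chi-square variables \cite{Bock}:
\[
E_{\bx',t}\big[Z^{(i)}\big]=x_i'\,E_{\bx',t}[\tilde Z],\qquad E_{\bx,1}\big[(Z^{(i)})^2\big]=E_{\bx,1}[\tilde Z^2]\quad(i\geq2).
\]
By these identities and rotation invariance, $\tilde Z$ is a square integrable unbiased estimator of zero near $(\bx,0,0)$, in the model with $s+2$ orthonormal columns and the same $k$.

Let $c$ be the coefficient $a$ of Lemma \ref{lem:zero} for $\tilde Z$. The coefficient for $Z^{(1)}$ is then $c\sqrt\beta$. Put $p=s-1$ and $V=N(p,k+1)/(\beta+p)$. Since $\bb=2\varepsilon\bx$, the quantity $\|\bb\|^2+2/\mbar$ equals $V$ in dimension $s$ and is larger in dimension $s+2$. Lemma \ref{lem:zero} now gives
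\[
E\big[(Z^{(1)})^2\big]\geq c^2\beta V,\qquad E\big[(Z^{(i)})^2\big]\geq c^2V\quad(i\geq2),\qquad\sum_iE\big[g_iZ^{(i)}\big]=-2c\varepsilon\beta .
\]
Therefore
\[
\mse\geq s-4c\varepsilon\beta+c^2N(p,k+1)\geq s-\frac{4\varepsilon^2\beta^2}{N(p,k+1)} .
\]
By \eqref{spherehelp} and the inequality of arithmetic and geometric means,
\[
4\varepsilon\beta>sN(p,k+1)\geq4s\varepsilon(\beta+p)\sqrt{\frac{2\beta+p}{k+1}} .
\]
With $v=\beta/p$, this says $k+1>s^2p\,(1+v)^2(1+2v)/v^2$. The function of $v$ is smallest when $v^2=v+1$, that is, at $v=\varphi$, where it equals $\varphi^5$. Thus $k+1>\varphi^5s^2(s-1)$. \qed

\section{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}

We use the coordinates \eqref{normalized}, which also make sense when $\bb=\mathbf{0}$. The assumptions give
\[
\|\bM\|=O(m^{-1}),\qquad\tr\bM=O(1),\qquad\|\bb\|^2\leq4K\sigma_e^2=O(m^{-1}),
\]
and $m_*$ is of exact order $m$. After rescaling, the quantity to be estimated is $\bv\T\bxi$ for a unit vector $\bv$. The parameter set lies between two balls about $\mathbf{0}$ with radii of order $\rho_m$. Put $\bJ=\bU+m_*\bb\bb\T/2$. By \eqref{Cnorm}, the claimed risk is $V_0=\bv\T\bJ^{-1}\bv$, which is at most $1$ and bounded away from $0$.

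\emph{Upper bound.} Take $\hat f=\bv\T\bg+c\,(T-\bb\T\bg)$ with $c=\bv\T\bb/(\|\bb\|^2+2/m_*)=O(\sqrt m)$. This estimator is unbiased. With $t=1+q(\bxi)$, its variance at $\bxi$ is
\[
t\,\|\bv-c(\bb+2\bM\bxi)\|^2+2c^2t^2/m_* ,
\]
which equals $V_0$ at $\bxi=\mathbf{0}$. Since $\rho_m=o(\sqrt m)$, we have $t\to1$ and $c\bM\bxi\to\mathbf{0}$ uniformly on the parameter set. The maximal risk is thus $V_0+o(1)$.

\emph{Lower bound.} The prior moves $\bxi$ along one direction and at the same time changes a small random spread in all directions. Such diffuse priors are a standard device for quadratic functionals. Define
\[
\bd=\frac{\bJ^{-1}\bv}{V_0},\qquad\omega=\bb\T\bd,\qquad\tau=\frac{m_*\omega(1+\tr\bM)}{k},\qquad\bD=-m_*\omega\bM-\tau\bU_s .
\]
Then $\bv\T\bd=1$ and $\|\bd\|=O(1)$, while $\omega$, $\tau$ and $\|\bD\|$ are $O(m^{-1/2})$. Definition \eqref{mstar} gives
\begin{equation}\label{identities}
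\omega+\tr(\bM\bD)=\tau,\qquad m_*^2\omega^2\tr(\bM^2)+k\tau^2=m_*\omega^2 .
\end{equation}

Fix $L>0$. Draw $h$ from the density $L^{-1}\cos^2(\pi h/(2L))$ on $[-L,L]$, whose Fisher information is $\pi^2/L^2$. Given $h$, let
\[
\bxi=h\bd+\bzeta,\qquad\bzeta\sim\mathcal{N}(\mathbf{0},\bSigma_h),\qquad\bSigma_h=L\|\bD\|\bU_s+h\bD\succeq\mathbf{0}.
\]
Here $\|\bSigma_h\|=O(m^{-1/2})$. Hence $\bv\T\bzeta\to0$ in mean square, and $\|\bxi\|^2$ has mean $O(\sqrt m)$. As $\rho_m/m^{1/4}\to\infty$, the vector $\bxi$ lies in the parameter set with probability tending to one.

Put $w_h=h\omega+\tr(\bM\bSigma_h)$. By \eqref{identities}, $w_h=L\|\bD\|\tr\bM+h\tau$. The difference
\[
q(\bxi)-w_h=\bb\T\bzeta+h^2\bd\T\bM\bd+2h\,\bd\T\bM\bzeta+\big(\bzeta\T\bM\bzeta-\tr(\bM\bSigma_h)\big)
\]
has root mean square $O(m^{-3/4})$. Two isotropic Gaussian laws on $\mathbb{R}^m$ with the same mean and variances $t,t'$ are at total variation distance $O(\sqrt m\,|t/t'-1|)$. Replacing the noise variance $1+q(\bxi)$ by $1+w_h$ therefore changes the joint law of $(h,\bg,\br)$ by $o(1)$ in total variation.

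In the modified model, $(\bg,\br)$ given $h$ is Gaussian with mean $(h\bd,\mathbf{0})$ and covariance
\[
(1+w_h)\bU_m+\operatorname{diag}(\bSigma_h,\mathbf{0})=\bU_m+O(m^{-1/2})
\]
in spectral norm. The derivative of this covariance in $h$ is $\operatorname{diag}(-m_*\omega\bM,\tau\bU_k)$. By \eqref{identities}, the Fisher information about $h$ is, uniformly for $|h|\leq L$,
\[
(1+o(1))\left(\|\bd\|^2+\frac{m_*\omega^2}2\right)=(1+o(1))\,\bd\T\bJ\bd=\frac{1+o(1)}{V_0}.
\]
The van Trees inequality \cite{Gill} bounds the Bayes MSE from below by the reciprocal of the sum of the mean Fisher information and the information of the prior. So every estimator of $h$ in the modified model has Bayes MSE at least
\begin{equation}\label{vantrees}
\big(1/V_0+\pi^2/L^2\big)^{-1}-o(1).
\end{equation}

Let $\hat f$ be any estimator of $\bv\T\bxi$, and let $\hat h$ be its projection onto $[-L,L]$. Since $|\hat h-h|\leq2L$, the bound \eqref{vantrees} holds for $\hat h$ in the original model as well. For the same reason, the event that $\bxi$ leaves the parameter set contributes $o(1)$. Moreover,
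\[
|\hat h-h|\leq|\hat f-\bv\T\bxi|+|\bv\T\bzeta| .
\]
By the triangle inequality in $L^2$, the maximal risk of $\hat f$ is also bounded below by \eqref{vantrees}, with an error term that does not depend on $\hat f$. Letting $m\to\infty$ and then $L\to\infty$ completes the proof. \qed

\end{document}
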